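\documentclass[titlepage,twoside,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsfonts,amssymb}

\def\bR{\mathbb{R}}
\def\eE{\mathsf{E}}
\def\tT{\mathtt{T}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\tr{\mathrm{tr}}
\def\id{\mathrm{I}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{Semiclassical approximation for large portfolios\\
Breakdown and renormalization of the WKB expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the accuracy of the WKB expansion of the Hamilton-Jacobi-Bellman equation depends on the number $n$ of degrees of freedom, for a class of densely coupled problems with smooth value functions. The noise is additive, with covariance of norm $O(\eps)$. The gradient of the Hamiltonian is composed of a bounded number of smooth coordinatewise maps and matrices of bounded operator norm. A uniform condition excludes caustics; it always holds on a short horizon independent of $n$. In this class the WKB expansion of the optimal control is an expansion in $\eps\sqrt n$ rather than in $\eps$. This is sharp already for generalized Merton portfolios, where the error per asset of any truncation of order at least two can diverge with $n$. We then construct a renormalized expansion, in which the mean effect of the fluctuations is fed back into Hamilton's equations. At order $l$ its root mean square error per coordinate is $O(\eps^{l+1})$, uniformly in $n$. For analytic data and a suitable order the error is $O(e^{-\alpha/\eps})$, again uniformly in $n$.
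\end{abstract}

\tableofcontents

\section{\label{sec:intro}Introduction}

Small noise expansions are among the few analytic tools available for the Hamilton-Jacobi-Bellman (HJB) equation. They replace a second order PDE by ordinary differential equations along a trajectory, and so they need no spatial grid. For a fixed number $n$ of degrees of freedom, their validity away from singularities is classical \cite{F71}, \cite{FS86}; see \cite{TY04} for a related scheme in optimal investment. Chaiworawitkul, Hagan and Lesniewski \cite{CHL14} proposed the WKB expansion as a method for portfolios of up to about 200 assets, and suggested that it escapes the curse of dimensionality. A fixed number of terms can indeed be computed at a cost polynomial in $n$. Whether these terms remain accurate as $n$ grows is a separate question, which the classical estimates do not address.

Several results in growing dimension are known. Sj\"ostrand \cite{S93} constructed WKB expansions for Schr\"odinger operators uniformly in the dimension. His hypotheses are of $\ell^\infty$ type, and they control the row sums of the couplings. A matrix of bounded operator norm may have row sums of order $\sqrt n$. For Laplace integrals with small parameter $\eps$, Katsevich and Katsevich \cite{KK26} need only operator norm bounds on the derivatives and growth conditions, and obtain expansions up to the threshold $n\eps\ll1$. In a different direction, Monte Carlo schemes of polynomial cost are now available for semilinear heat equations with gradient dependent nonlinearities \cite{BDFJK26}. They give no information about the WKB series. We are not aware of an earlier expansion of the HJB equation which holds to all orders, with no restriction on $n$, for dense couplings bounded only in operator norm.

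In this paper we obtain such an expansion, and we show that the WKB series itself is not one. We consider problems with additive noise and a smooth value function, in which the gradient of the Hamiltonian is a composition of a bounded number of bounded matrices and smooth coordinatewise maps. We also assume a uniform absence of caustics. The matrices are otherwise arbitrary, the noise may be degenerate, and no linearizing transformation is needed. On a short horizon independent of $n$, the class contains the generalized Merton models of \cite{CHL14} with uniformly smooth and bounded coefficients, a well conditioned correlation matrix, and a row sum condition on its inverse. For general well conditioned correlations we obtain the power law estimates with an additional computable error term.

Our conclusions are as follows. First, as long as $\eps\sqrt n\le1$, the WKB series for the gradient of the value function, truncated at order $l$, has Euclidean error $O((\eps\sqrt n)^{l+1})$. This is sharp for every $l\geq 1$, in a Merton model with one weak common factor (Theorems \ref{thm:upper} and \ref{thm:lower}). The expansion therefore breaks down at $n\sim\eps^{-2}$. At this size the first order policy of \cite{CHL14} can have an error of order $\eps$ per asset, which is the accuracy already guaranteed without any correction.

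Second, a renormalized expansion has error $O(\eps^{l+1})$ per coordinate for every $n$ (Theorem \ref{thm:main}). For analytic data it reaches the accuracy $O(e^{-\alpha/\eps})$ per coordinate. Thus even its total Euclidean error tends to zero for $n$ as large as $e^{\alpha/\eps}$. At first order, the method consists of two shooting problems, a Riccati equation and a Lyapunov equation.

The mechanism is simple. Fluctuations exert a mean force of order $\eps$ on each coordinate. A bounded matrix can focus these forces into a force of order $\eps\sqrt n$ on a single coordinate, whose response is then nonlinear. We prove that this is the only obstruction: centered fluctuations cannot be focused, at any order. It is therefore enough to treat the mean forces without expanding in them.

Expansion around the mean is familiar as the effective action method of quantum field theory \cite{J74}, and a related idea is the risky steady state of macroeconomics \cite{CRW11}. Our estimates rest on a bound of Mingo and Speicher \cite{MS12} for sums indexed by graphs, which extends work of Bai and Silverstein. Such sums are also used to study iterative algorithms on deterministic matrices \cite{GJKP26}. We combine this bound with Wick's formula into norms which control the whole forward-backward hierarchy and its remainder.

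\section{\label{sec:hjb}The HJB equation with many degrees of freedom}

We study the terminal value problem
\begin{equation}\label{eq:hjb}
\dot S+H(x,\nabla S)+\frac\eps2\,\tr(\cC\nabla^2S)=0,\qquad S(T,x)=0,
\end{equation}
where $x\in\bR^n$, $0<\eps\le1$, and $\cC=bb^\tT$ is a constant, possibly singular, matrix. The optimal control is determined by $\nabla S$. Substituting $S\sim\sum_j\eps^jS^j$ into \eqref{eq:hjb} gives the WKB hierarchy: the Hamilton-Jacobi equation for $S^0$, and transport equations for $S^1,S^2,\ldots$.

We write $|\cdot|=|\cdot|_2$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. Further, $B$ is a standard Wiener process in $\bR^n$, $\eE_t$ is the conditional expectation given its history, and $\|A\|_{L^2}=(\eE|A|^2)^{1/2}$. The two halves of a vector in $\bR^{2n}$ are denoted by $[\,\cdot\,]_x$ and $[\,\cdot\,]_p$.

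A map $N=(N_x,N_p):\bR^{2n}\to\bR^{2n}$ is called \emph{layered} if it is given by
\begin{equation}\label{eq:layers}
y_1=G_0z,\qquad y_{j+1}=G_jf_j(y_j)\quad(1\le j\le L),\qquad N(z)=y_{L+1}.
\end{equation}
Here $z=(x,p)$ and the $G_j$ are matrices. Each of $y_1,\ldots,y_L$ consists of $n$ blocks $y_{j,a}\in\bR^d$, and $f_j$ acts on block $a$ by a smooth map $f_{j,a}:\bR^d\to\bR^d$. Let $\cJ$ be the set of matrices
\begin{equation*}
J=\begin{pmatrix}J_{xx}&J_{xp}\\J_{px}&J_{pp}\end{pmatrix}=G_LD_L\cdots G_1D_1G_0,
\end{equation*}
where $D_j$ is block diagonal, with block $a$ in the closed convex hull of the range of $\nabla f_{j,a}$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The numbers $L$, $d$, $T$, $\|\cC\|$ and $\|G_j\|$ are at most $K$. For each $r\ge1$, all partial derivatives of order $r$ of the $f_{j,a}$ are bounded by $K_r$, and $K_1\le K$.
\item[(A2)] For every continuous path $J:[0,T]\to\cJ$, the Riccati equation
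\begin{equation}\label{eq:riccati}
\dot R+J_{xx}+J_{xp}R+RJ_{px}+RJ_{pp}R=0,\qquad R(T)=0,
\end{equation}
has a solution on $[0,T]$ with $\|R\|\le K$.
\item[(A3)] $H$ is smooth and convex in $p$. Problem \eqref{eq:hjb} has a smooth solution, each of whose $x$-derivatives of order at least two is bounded, and $\nabla H=N$ in a neighborhood of the set $\{(x,\nabla S(t,x))\}$.
\end{itemize}
The bounds in (A3) are qualitative, and they may depend on $n$ and $\eps$. Throughout, $C$ denotes constants which depend only on $K$, while $C_l$ may also depend on $l$ and on finitely many $K_r$. \emph{These constants never depend on $n$, $\eps$ or $x$.}

Assumption (A2) excludes caustics. Since $\|J\|\le C$, it holds whenever $T\le T_0(K)$. It holds for any fixed $T$, with a larger $K$, if all $J\in\cJ$ are symmetric with $J_{xx}\le0\le J_{pp}$, because $-R$ then solves the Riccati equation of a convex linear-quadratic problem. An example is
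\begin{equation*}
H(x,p)=p^\tT A_0x+\sum\nolimits_a\psi_a((A_1p)_a)-\sum\nolimits_a\tilde\psi_a((A_2x)_a),
\end{equation*}
with matrices $A_i$ of bounded norm, and convex $\psi_a,\tilde\psi_a$ whose derivatives of each order $r\geq2$ are uniformly bounded.

From now on we take the initial time to be $0$; other initial times are treated in the same way. We shall repeatedly meet the following linear system for an adapted, square integrable process $\zeta=(\xi,\pi)$:
\begin{equation}\label{eq:lin}
\xi(t)=\int_0^t[J\zeta+g]_p\,ds+\vartheta\,bB(t),\qquad
\pi(t)=\eE_t\int_t^T[J\zeta+g]_x\,ds.
\end{equation}
Here $J$ is a deterministic continuous path in $\cJ$, the source $g$ is adapted and square integrable, and $\vartheta\in\{0,1\}$. The substitution $\pi=R\xi+\omega$ decouples the system, and its unique solution is
\begin{equation}\label{eq:linsol}
\begin{split}
\omega(t)&=\int_t^TU(t,s)\,\eE_t\big([g(s)]_x+R(s)[g(s)]_p\big)\,ds,\\
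\xi(t)&=\int_0^tV(t,s)\big((J_{pp}\omega+[g]_p)(s)\,ds+\vartheta\,b\,dB(s)\big).
\end{split}
\end{equation}
The propagators satisfy $\partial_tU=-(J_{xp}+RJ_{pp})U$ and $\partial_tV=(J_{px}+J_{pp}R)V$, with $U(s,s)=V(s,s)=\id$. By (A2), $\|U\|,\|V\|\le C$.

A \emph{counterterm} is a continuous path $c(t)=(c_1(t),\ldots,c_L(t))$ with $c_j(t)\in\bR^{dn}$. Let $N^c$ be the map obtained by replacing $f_j$ in \eqref{eq:layers} with $f_j+c_j(t)$. The corresponding characteristic equations are
\begin{equation}\label{eq:char}
\dot x=N^c_p(x,p),\qquad\dot p=-N^c_x(x,p),\qquad x(0)=x_0,\qquad p(T)=0.
\end{equation}
For $c=0$ these are Hamilton's equations. The next two stability statements are proved in Appendix \ref{sec:stab}.

\begin{proposition}\label{prop:char}
Assume (A1) and (A2). Then \eqref{eq:char} has a unique solution. A path which satisfies the boundary conditions, and satisfies the differential equations up to an error of norm at most $\delta$, stays within $C\delta$ of this solution. In particular, the layers $y[c]=(y_1,\ldots,y_{L+1})$ along the solution satisfy
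\begin{equation*}
\sup\nolimits_t|y[c]-y[c']|\le C\sup\nolimits_t|c-c'|.
\end{equation*}
\end{proposition}

\begin{proposition}\label{prop:ver}
Assume (A1)--(A3). Let $\hat Z=(\hat X,\hat P)$ and $e$ be adapted processes, bounded in $L^2$, such that
\begin{equation}\label{eq:approx}
\hat X(t)=x_0+\int_0^t[N(\hat Z)+e]_p\,ds+\sqrt\eps\,bB(t),\qquad
\hat P(t)=\eE_t\int_t^T[N(\hat Z)+e]_x\,ds.
\end{equation}
Then $|\hat P(0)-\nabla S(0,x_0)|\le C\sup_t\|e(t)\|_{L^2}$.
\end{proposition}

\section{\label{sec:ren}Renormalized WKB expansion of the HJB equation}

We split the optimal trajectory into a deterministic background and centered fluctuations, and we expand only the fluctuations. A \emph{background} is any continuous path $y=(y_1,\ldots,y_L)$ of layers. Put $h=\sqrt\eps$, and consider formal series
\begin{equation*}
\zeta=(\xi,\pi)=\sum\nolimits_{r\ge1}h^r\zeta^r,\qquad\eta_j=\sum\nolimits_{r\ge1}h^r\eta_j^r,
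\end{equation*}
which satisfy
\begin{equation}\label{eq:hier}
\begin{split}
&\eta_1=G_0\zeta,\qquad\eta_{j+1}=G_j\big(f_j(y_j+\eta_j)-\eE f_j(y_j+\eta_j)\big),\\
&\xi(t)=\int_0^t[\eta_{L+1}]_p\,ds+h\,bB(t),\qquad\pi(t)=\eE_t\int_t^T[\eta_{L+1}]_x\,ds.
\end{split}
\end{equation}
All these series have mean zero. Taylor's formula gives $f_j(y_j+\eta_j)=f_j(y_j)+\sum_rh^rF_j^r$, where
\begin{equation}\label{eq:FQ}
F_j^r=\nabla f_j(y_j)\eta_j^r+Q_j^r,\qquad
Q_j^r=\sum_{m=2}^r\frac1{m!}\sum_{r_1+\cdots+r_m=r}\nabla^mf_j(y_j)[\eta_j^{r_1},\ldots,\eta_j^{r_m}].
\end{equation}
Consequently, $\eta_{L+1}^r=J\zeta^r+g^r$, with $J=G_L\nabla f_L\cdots G_1\nabla f_1G_0\in\cJ$ and
\begin{equation}\label{eq:source}
g^r=\sum\nolimits_{j=1}^LG_L\nabla f_L\cdots G_{j+1}\nabla f_{j+1}\,G_j\,(Q_j^r-\eE Q_j^r).
\end{equation}
The source $g^r$ involves only lower orders. Thus $\zeta^r$ is the solution \eqref{eq:linsol} of \eqref{eq:lin}, with $\vartheta=1$ if $r=1$, and $\vartheta=0$ otherwise.

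The means subtracted in \eqref{eq:hier} have to be returned to the background. The symmetry $B\to-B$ shows that $\eE F_j^r=0$ for odd $r$. For a fixed order $l\ge0$ we therefore define the counterterm $\cK_l(y)$ by
\begin{equation}\label{eq:counter}
\cK_l(y)_j=\sum\nolimits_{r=1}^l\eps^r\,\eE F_j^{2r},
\end{equation}
and we iterate:
\begin{equation}\label{eq:iter}
c^{(0)}=0,\qquad c^{(i+1)}=\cK_l\big(y[c^{(i)}]\big).
\end{equation}
We call the solution of \eqref{eq:char} with $c=c^{(l)}$ the \emph{renormalized characteristic} of order $l$, and we denote its initial momentum by $p_l(0,x_0)$.

For exponential accuracy we need analyticity near the characteristics.
\begin{itemize}
\item[(A4)] There are convex sets $\Omega_{j,a}\subset\bR^d$ which contain the blocks $y_{j,a}[c](t)$ for all initial data and all counterterms with $\sup_t|c|_\infty\le1$. Within distance $1$ of $\Omega_{j,a}$, the partial derivatives of $f_{j,a}$ of order $r\ge1$ are bounded by $K^rr!$.
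\end{itemize}
For example, this holds with $\Omega_{j,a}=\bR^d$ if $K_r=K^rr!$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $l\ge0$ and all $(t,x)$,
\begin{equation}\label{eq:main}
n^{-1/2}\,|\nabla S(t,x)-p_l(t,x)|\le C_l\,\eps^{l+1}.
\end{equation}
If (A4) holds as well, there is an $\alpha=\alpha(K)>0$ such that, for $\eps\le\alpha$ and $l=\lfloor\alpha/\eps\rfloor-1$,
\begin{equation}\label{eq:mainexp}
n^{-1/2}\,|\nabla S(t,x)-p_l(t,x)|\le C\,e^{-\alpha/\eps}.
\end{equation}
\end{theorem}

\section{\label{sec:est}Estimating the renormalized hierarchy}

The hierarchy alternates between entrywise products, denoted by $\odot$, and multiplication by matrices. The maximum norm is suited to the first operation, and the normalized Euclidean norm to the second, but neither is suited to both. The following norms handle both, provided that matrices act only on centered vectors. They are constructed in Appendix \ref{sec:diag}.

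\begin{proposition}\label{prop:norms}
For $r\ge1$ and $q\in\{2,\infty\}$ there are functionals $\|\cdot\|_{r,q}\in[0,\infty]$ on random vectors in $\bR^n$, homogeneous and subadditive under sums and the time integrals used below, with the following properties.
\begin{itemize}
\item[(N1)] A Wiener integral $A$ satisfies $\|A\|_{1,\infty}\le\|\mathrm{Cov}\,A\|^{1/2}$.
\item[(N2)] $\|A\odot A'\|_{r+r',q}\le\|A\|_{r,q}\|A'\|_{r',\infty}$. For a deterministic vector $w$,
\begin{equation*}
\|w\odot A\|_{r,q}\le|w|_\infty\|A\|_{r,q},\qquad\|w\odot A\|_{r,2}\le|w|_2\|A\|_{r,\infty}.
\end{equation*}
\item[(N3)] $\|\eE_tA\|_{r,q}\le\|A\|_{r,q}$, and $\|G(A-\eE A)\|_{r,q}\le\|G\|\,\|A\|_{r,q}$ for every deterministic $n\times n$ matrix $G$.
\item[(N4)] $|\eE A|_q\le(r-1)!!\,\|A\|_{r,q}$ for even $r$.
\end{itemize}
\end{proposition}

We regard a vector in $\bR^{dn}$ or $\bR^{2n}$ as a tuple of vectors in $\bR^n$, and take the largest of their norms. A matrix then acts as an array of $n\times n$ blocks, which costs only a factor $C$ in (N3).

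\begin{proposition}\label{prop:est}
Assume (A1) and (A2). Let $y,y'$ be backgrounds with $\sup_t|y-y'|\le\Delta$, and let primes refer to $y'$. Then, for all $j$ and $t$,
\begin{equation}\label{eq:est}
\|\eta_j^r\|_{r,\infty}+\|F_j^r\|_{r,\infty}\le C_r,\qquad\|F_j^r-F_j'^{\,r}\|_{r,2}\le C_r\Delta.
\end{equation}
If (A4) holds and both backgrounds take values in the sets $\Omega_{j,a}$, one may take $C_r=C^r$.
\end{proposition}
\begin{proof}
Put $k_m=d^mK_m/m!$. In the analytic case we may use $k_m=(dK)^m$ instead. Let $a_r$ be the supremum of $\|\eta_j^r\|_{r,\infty}$ over $j$, $t$, and the backgrounds under consideration. The first order terms are Wiener integrals with bounded covariance, so $a_1\le C$.

In \eqref{eq:source}, in \eqref{eq:linsol}, and in the passage from $\zeta^r$ to $\eta_j^r$, every matrix has norm at most $C$ and acts on a centered vector. By (N3), $\|\eta^r_j\|_{r,\infty}\le C\sup_{i,t}\|Q_i^r\|_{r,\infty}$ for $r\ge2$. Hence (N2) and \eqref{eq:FQ} give
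\begin{equation*}
a_r\le C\sum_{m\ge2}k_m\sum_{r_1+\cdots+r_m=r}a_{r_1}\cdots a_{r_m}.
\end{equation*}
By induction, $a_r\le C_r$. In the analytic case, $\sum a_rh^r$ is majorized by the solution, vanishing at $h=0$, of
\begin{equation*}
a(h)=Ch+C\sum\nolimits_{m\ge2}(dK\,a(h))^m.
\end{equation*}
This solution is analytic at $0$ by the implicit function theorem, and so $a_r\le C^r$. The bound on $F_j^r$ follows from \eqref{eq:FQ}.

The differences $\zeta^r-\zeta'^{\,r}$ and $\eta_j^r-\eta_j'^{\,r}$ satisfy the linear equations for the background $y$, with $\vartheta=0$ and with $Q_j^r$ replaced by
\begin{equation*}
\tilde Q_j^r=Q_j^r-Q_j'^{\,r}+\big(\nabla f_j(y_j)-\nabla f_j(y_j')\big)\eta_j'^{\,r}.
\end{equation*}
We telescope the products in $\tilde Q_j^r$. Each term then contains exactly one difference. It is either a difference of lower order fluctuations, or a difference of vectors of $m$-th derivatives of $f_j$, whose Euclidean norm is at most $dK_{m+1}\Delta$. Let $\tilde a_r=\Delta^{-1}\sup_{j,t}\|\eta_j^r-\eta_j'^{\,r}\|_{r,2}$. Properties (N2) and (N3) give
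\begin{equation*}
\tilde a_r\le C\sum_{m\ge1}(m+1)k_{m+1}\sum a_{r_1}\cdots a_{r_m}+C\sum_{m\ge2}mk_m\sum\tilde a_{r_1}a_{r_2}\cdots a_{r_m},
\end{equation*}
with inner sums over $r_1+\cdots+r_m=r$. Thus $\tilde a_r\le C_r$. In the analytic case, $\sum\tilde a_rh^r$ is majorized by $u_1(h)/(1-u_2(h))$, where $u_1,u_2$ are convergent series depending only on $K$, and $u_2(0)=0$. Hence $\tilde a_r\le C^r$. Finally, $F_j^r-F_j'^{\,r}=\nabla f_j(y_j)(\eta_j^r-\eta_j'^{\,r})+\tilde Q_j^r$ obeys the same estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k=2l+1$. In the analytic case we assume that $\eps(l+1)\le\alpha$, with $\alpha$ small. The first three steps do not use (A3).

\smallskip\noindent
\emph{Step 1. Self-consistency.} By \eqref{eq:est} and (N4),
\begin{equation*}
\sup\nolimits_t|\cK_l(y)|_\infty\le\lambda,\qquad\sup\nolimits_t|\cK_l(y)-\cK_l(y')|\le\lambda\sup\nolimits_t|y-y'|,
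\end{equation*}
with $\lambda=C_l\eps$. In the analytic case $\lambda\le\sum_{r=1}^l(Cr\eps)^r\le C\eps\le1$, so that, by induction, all the backgrounds in \eqref{eq:iter} take values in the sets $\Omega_{j,a}$. Proposition \ref{prop:char} now yields
\begin{equation}\label{eq:self}
\sup\nolimits_t|c^{(l+1)}-c^{(l)}|\le\sqrt n\,(C\lambda)^{l+1}.
\end{equation}
From here on the background is $y=y[c^{(l)}]$.

\smallskip\noindent
\emph{Step 2. The Taylor remainder.} Fix $t$, a layer $j$ and a block $a$, and omit these indices. Let $\Lambda=\max_{r\le k}|\eta^r|^{1/r}$. We claim that
\begin{equation}\label{eq:taylor}
\Big|f\Big(y+\sum_{r\le k}h^r\eta^r\Big)-f(y)-\sum_{r\le k}h^rF^r\Big|\le C_l\,(h\Lambda)^{k+1},
\end{equation}
with $C_l=C^{k+1}$ in the analytic case. We may assume $\Lambda>0$. The left hand side is the remainder of order $k$ in the expansion at $0$ of
\begin{equation*}
\psi(u)=f\Big(y+\sum\nolimits_{r\le k}u^r\Lambda^{-r}\eta^r\Big),
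\end{equation*}
evaluated at $u=h\Lambda$. For $0\le u\le1/4$ the inner sum has norm less than $1$, and its $i$-th Taylor coefficient at $u$ has norm at most $2^i$. By the chain rule, $|\psi^{(i)}(u)|/i!\le C\,2^i\sum_{m=1}^i\binom{i-1}{m-1}k_m$ for $i\geq1$. This is at most $C_i$, and at most $C^i$ in the analytic case. Taylor's theorem gives \eqref{eq:taylor} for $h\Lambda\le1/4$. For $u>1/4$ we bound the terms separately, using $|\psi(u)-\psi(0)|\le C\sum_{r\le k}u^r$ and $u^r\le(4u)^{k+1}$. This proves the claim.

By (N2) and (N4), $\eE|\eta^r|^{2m}\le(Ca_r)^{2m}(2mr-1)!!$ for every integer $m\geq1$. Take $m=\lceil(k+1)/r\rceil$, so that $k+1\le mr\le2k$. Then
\begin{equation*}
\big\||\eta^r|^{1/r}\big\|_{L^{2(k+1)}}\le2\sqrt k\,(Ca_r)^{1/r}.
\end{equation*}
Summing the moments over $r\le k$, we obtain
\begin{equation}\label{eq:Lambda}
\|\Lambda^{k+1}\|_{L^2}\le C_l,\qquad\text{and}\qquad\|\Lambda^{k+1}\|_{L^2}\le(Ck)^{l+1}\ \text{ in the analytic case.}
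\end{equation}

\smallskip\noindent
\emph{Step 3. An approximate optimal trajectory.} Let $z$ be the renormalized characteristic, and set
\begin{equation*}
\hat Z=z+\sum\nolimits_{r\le k}h^r\zeta^r,\qquad\hat Y_j=y_j+\sum\nolimits_{r\le k}h^r\eta_j^r.
\end{equation*}
Then $\hat Y_1=G_0\hat Z$. Since $\sum_{r\le k}h^r\eE F_j^r=c_j^{(l+1)}$, we also have
\begin{equation*}
\hat Y_{j+1}=G_j\Big(f_j(y_j)+\sum\nolimits_{r\le k}h^rF_j^r+c_j^{(l)}-c_j^{(l+1)}\Big).
\end{equation*}
By \eqref{eq:self}, \eqref{eq:taylor} and \eqref{eq:Lambda}, $\|\hat Y_{j+1}-G_jf_j(\hat Y_j)\|_{L^2}\le\sqrt n\,\delta_l$. Here $\delta_l=C_l\eps^{l+1}$, and $\delta_l=(C\eps(l+1))^{l+1}$ in the analytic case. The maps $G_jf_j$ are $C$-Lipschitz. Therefore each $\hat Y_j$ differs from the $j$-th layer of $N$ at $\hat Z$ by at most $C\sqrt n\,\delta_l$ in $L^2$. By \eqref{eq:char} and \eqref{eq:hier}, $\hat Z$ satisfies \eqref{eq:approx} with $e=\hat Y_{L+1}-N(\hat Z)$, and $\sup_t\|e\|_{L^2}\le C\sqrt n\,\delta_l$.

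\smallskip\noindent
\emph{Step 4. Conclusion.} Each $\pi^r(0)$ is deterministic and centered, so $\hat P(0)=p_l(0,x_0)$. Proposition \ref{prop:ver} gives \eqref{eq:main}. In the analytic case we choose $\alpha$ so small that $C\alpha\le e^{-1}$. Then $\delta_l\le e^{-(l+1)}$, which gives \eqref{eq:mainexp}.
\end{proof}

\section{\label{sec:merton}Large generalized Merton portfolios}

We now apply these results to the portfolio models of \cite[Section 5]{CHL14}, which generalize those of Merton \cite{M71}. The prices follow
\begin{equation*}
dX^i=\mu^i(X^i)\,dt+\sqrt\eps\,\sigma^i(X^i)\,(b\,dB)_i,\qquad bb^\tT=\rho.
\end{equation*}
We do not require $\rho$ to have unit diagonal, as constant factors can be moved into $\sigma^i$. The investor has utility $\mathcal U(W)=W^{1-\gamma}/(1-\gamma)$ of terminal wealth, with $\gamma>0$, $\gamma\ne1$. We put $\kappa=(1-\gamma)/\gamma$. In this section the constants may also depend on $\gamma$.

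The value function is $\mathcal U(W)e^{S/\eps}$. We use the coordinates $x_i=\int^{X^i}du/\sigma^i(u)$, and regard
\begin{equation*}
\theta_i=\frac{\mu^i}{\sigma^i}\,,\qquad\nu_i=-\frac{\rho_{ii}}2\,\frac{d\sigma^i}{dX^i}\,,\qquad\beta_i=\frac{\theta_i}\gamma+\eps\nu_i
\end{equation*}
as functions of $x_i$. The equation for $S$ derived in \cite{CHL14} then becomes \eqref{eq:hjb}, with $\cC=\rho$ and
\begin{equation}\label{eq:mertonH}
H(x,p)=\frac1{2\gamma}\,p^\tT\rho\,p+p^\tT\beta(x)+\frac\kappa2\,\theta(x)^\tT\rho^{-1}\theta(x).
\end{equation}
The optimal holdings are
\begin{equation}\label{eq:policy}
\varphi_i^*=\frac W{\eps\gamma\sigma^i}\,(w+\nabla S)_i,\qquad w=\rho^{-1}\theta(x).
\end{equation}
Thus $w$ is the normalized myopic demand, and $\nabla S$ is the normalized hedging demand. We consider two conditions, with $K\geq1$.
\begin{itemize}
\item[(M1)] Each $x_i$ ranges over $\bR$. The functions $\theta_i,\nu_i$ and their first two derivatives are bounded by $K$, and each higher derivative is bounded uniformly in $i$ and $n$. Moreover, $\|\rho\|,\|\rho^{-1}\|\le K$.
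\item[(M2)] $\sum_j|(\rho^{-1})_{ij}|\le K$ for every $i$ such that $\theta_i$ is not constant.
\end{itemize}
Condition (M2) bounds the myopic demand for these assets, and hence the terms $\kappa\theta_i''w_i$ in $\nabla^2H$. It does not bound the row sums of $\rho$. Condition (M1) excludes a pervasive market factor, and so it is suited to spreads or residual returns.

Put $M=K(K+1)$, and fix a smooth, compactly supported $\chi$ with $\chi(u)=u$ for $|u|\le M+1$. We define a layered map with $L=2$ and $d=3$ by
\begin{equation}\label{eq:mertonN}
\begin{split}
&G_0(x,p)=(x,p,0),\qquad f_{1,a}(x,p,\cdot)=(x,p,\theta_a(x)),\qquad G_1=\mathrm{diag}(\id,\id,\rho^{-1}),\\
&f_{2,a}(x,p,w)=\big(\beta_a'(x)\chi(p)+\kappa\theta_a'(x)\chi(w),\ \beta_a(x),\ p\big),\\
&G_2(u,v,p)=(u,\ v+\gamma^{-1}\rho\,p).
\end{split}
\end{equation}
Without the cutoff, this map would be $\nabla H$. Write $y_2=(x,p,w)$ along the renormalized characteristic of order $l$, and let
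\begin{equation*}
\cE_l=\sup\nolimits_s\,\mathrm{dist}\big((p(s),w(s)),\,[-M,M]^{2n}\big).
\end{equation*}
This number is known once the characteristic has been computed. It vanishes if no normalized demand along the characteristic exceeds $M$ in absolute value.

\begin{theorem}\label{thm:merton}
Assume (M1). There is a $T_0=T_0(K,\gamma)>0$ such that the following statements hold for $T\le T_0$.
\begin{itemize}
\item[(i)] For all $l$ and $(t,x)$, we have $|\nabla S-p_l|\le C_l\sqrt n\,\eps^{l+1}+C\cE_l$.
\item[(ii)] If (M2) holds, then so do (A1)--(A3) and \eqref{eq:main}. If, in addition, the $r$-th derivatives of $\theta_i,\nu_i$ are bounded by $K^rr!$ for all $r\geq1$, then \eqref{eq:mainexp} holds.
\item[(iii)] Assume (M2), and let $\mathcal U(W)e^{\hat S/\eps}$ be the expected utility of the policy obtained by replacing $\nabla S$ in \eqref{eq:policy} with $p_l$. Then $n^{-1}|S-\hat S|\le C_l\,\eps^{2l+2}$.
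\end{itemize}
\end{theorem}
\begin{proof}
The map \eqref{eq:mertonN} satisfies (A1) with larger constants, and hence (A2) for small $T_0$. The function $e^{S/(\gamma\eps)}$ solves a linear parabolic equation with drift $\beta$ and potential $\kappa\,\theta^\tT\rho^{-1}\theta/(2\gamma\eps)$. The Feynman-Kac formula shows that $S$ is smooth, with bounded $x$-derivatives. Let $X$ now denote the diffusion with drift $\nabla_pH(X,\nabla S)$ and noise $\sqrt\eps\,b\,dB$, and let $P=\nabla S(t,X)$. By It\^o's formula, $Z=(X,P)$ satisfies \eqref{eq:approx} with $e=0$ and with $\nabla H$ in place of $N$.

(i) We use the identity
\begin{equation*}
\theta'(x)w-\theta'(\hat x)\chi(\hat w)=\theta'(x)(w-\hat w)+\theta'(x)(\hat w-\chi(\hat w))+(\theta'(x)-\theta'(\hat x))\chi(\hat w)
\end{equation*}
in each coordinate, and its analogue for $\beta'p$. With $\hat w=\rho^{-1}\theta(\hat x)$, they give
\begin{equation*}
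|\nabla H(z)-N(\hat z)|\le C|z-\hat z|+C\,\mathrm{dist}\big((\hat p,\hat w),\,[-M-1,M+1]^{2n}\big).
\end{equation*}
Take for $\hat z$ the process $\hat Z$ of Step 3 above. In each block, $(|\hat Y_{2,a}-y_{2,a}|-1)_+$ vanishes for $h\Lambda\le1/2$, and so it is at most $C_l(h\Lambda)^{k+1}$. By \eqref{eq:Lambda} and Step 3, the distance above is at most $\cE_l+C_l\sqrt n\,\eps^{l+1}$ in $L^2$. Subtracting the equations for $Z$ and $\hat Z$, we get
\begin{equation}\label{eq:pathwise}
\sup\nolimits_t\|Z-\hat Z\|_{L^2}\le CT\sup\nolimits_t\|Z-\hat Z\|_{L^2}+C_l\sqrt n\,\eps^{l+1}+C\cE_l.
\end{equation}
We choose $T_0$ with $CT_0\le1/2$, and evaluate at $t=0$.

(ii) By (M2), $|w_i|\le K^2$ unless $\theta_i'\equiv0$. Since
\begin{equation*}
P_i(t)=\eE_t\int_t^T(\beta_i'P_i+\kappa\theta_i'w_i)\,ds,
\end{equation*}
Gronwall's inequality gives $|\nabla S|_\infty\le1$ for small $T_0$. As $N=\nabla H$ on $\{|p|_\infty<2\}$, (A3) follows. Next, let $|c|_\infty\le1$. Along the solution of \eqref{eq:char} we have $|\dot p_i|\le C$, so $|p_i|\le1$ for small $T_0$. The second component of the block $y_{2,a}$ therefore lies in $[-M,M]$. So does the third, whenever $f_{2,a}$ depends on it. Within distance $1$ of these intervals $\chi$ is the identity. The analytic bounds on $\theta_i,\nu_i$ thus imply (A4), with a larger $K$.

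(iii) Put $\delta=p_l-\nabla S$. The expression maximized in the HJB equation is quadratic in the holdings. Completing the square, we find that under the approximate policy the process $\mathcal V=\mathcal U(W)e^{S/\eps}$ has drift $-(\kappa/2\eps)\,\delta^\tT\rho\,\delta\;\mathcal V$. Hence $\mathcal V(t)\exp\big(\frac\kappa{2\eps}\int_0^t\delta^\tT\rho\,\delta\,ds\big)$ is a multiple of a stochastic exponential with bounded integrand, and so it is a martingale of constant sign. It follows that $|S-\hat S|\le\frac12|\kappa|\,T\|\rho\|\sup|\delta|^2$, and we apply \eqref{eq:main}.
\end{proof}

Under (M2) the value itself is obtained as well. Indeed, $\nabla H(Z)=N(Z)$, so \eqref{eq:pathwise} holds without $\cE_l$, while It\^o's formula gives
\begin{equation*}
S(0,x_0)=\eE\int_0^T\Big(\frac\kappa2\,w^\tT\rho\,w-\frac1{2\gamma}\,P^\tT\rho\,P\Big)dt.
\end{equation*}
Since $|w|,|P|\le C\sqrt n$, replacing $P$ and $w$ by the corresponding components of $\hat Y_2$ changes $S/n$ by at most $C_l\eps^{l+1}$.

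\section{\label{sec:fail}Breakdown of the original WKB hierarchy}

We now show that the WKB series cannot be used in place of the renormalized expansion. We begin with an upper bound for its error.

\begin{theorem}\label{thm:upper}
Let $H$ and $N$ be independent of $\eps$, and assume (A1)--(A3) for all $0\le\eps\le1$. Then $|\nabla S^j|\le C_jn^{j/2}$ for $j\ge1$. If $\eps\sqrt n\le1$, then
\begin{equation}\label{eq:upper}
\Big|\nabla S-\sum\nolimits_{j=0}^l\eps^j\nabla S^j\Big|\le C_l\,(\eps\sqrt n)^{l+1}.
\end{equation}
\end{theorem}
\begin{proof}
Take the classical background $y[0]$, and subtract $f_j(y_j)$ in \eqref{eq:hier} in place of the expectation. The orders are again given by \eqref{eq:linsol}, now without the term $\eE Q_j^r$ in \eqref{eq:source}. Each entry of order $r$ belongs to the sum of the Wiener chaoses of order at most $r$. Its moments are therefore controlled by its $L^2$ norm \cite[Chapter 5]{J97}. The entries of order one have $L^2$ norm at most $C$.

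We claim that $\|\zeta^r\|_{L^2}+\|\eta_j^r\|_{L^2}\le C_rn^{r/4}$ for $r\ge2$. Consider an entrywise product of at least two factors, of total order $s$, and suppose that the claim holds for its factors of order at least two. If all factors have order one, the product has $L^2$ norm at most $C_s\sqrt n\le C_sn^{s/4}$. Otherwise, apply H\"older's inequality in each entry, sum over the entries of one factor of order at least two, and bound each entry of any other factor of order $r$ by $C_rn^{r/4}$. This again gives $C_sn^{s/4}$. The claim follows by induction, since \eqref{eq:linsol} is bounded in $L^2$.

Truncate at $k=2l+1$. In each block, the Taylor remainder is bounded by $C_l$ times a sum of absolute values of such products, multiplied by $h^s$, with $k+1\le s\le k(k+1)$. As $hn^{1/4}\le1$, the truncated series satisfies \eqref{eq:approx} with $\|e\|_{L^2}\le C_l(hn^{1/4})^{k+1}$. By parity, $\pi^r(0)=0$ for odd $r$. Proposition \ref{prop:ver} thus proves the theorem with $p_0$ in place of $\nabla S^0$, and with $\pi^{2j}(0)$ in place of $\nabla S^j$.

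It remains to identify the coefficients, and for this we may fix $n$. The transport equations, and (A3) at $\eps=0$, show that $S^1,S^2,\ldots$ have bounded $x$-derivatives. Hence $v=\sum_{j\le l}\eps^j\nabla S^j$ satisfies
\begin{equation*}
\dot v+(\nabla v)N_p(x,v)+N_x(x,v)+\frac\eps2\,\tr(\cC\nabla^2)v=O(\eps^{l+1})
\end{equation*}
uniformly in $(t,x)$. Apply Proposition \ref{prop:ver} to $(\hat X,v(t,\hat X))$, where $\hat X$ has drift $N_p(\hat X,v)$. This gives $\nabla S=v+O(\eps^{l+1})$. The coefficients of an asymptotic expansion are unique.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $l\ge2$ there is a sequence of generalized Merton models with $n=3,4,\ldots$ assets, $\gamma=2$, and a fixed horizon, with the following properties. The models satisfy the hypotheses of Theorem \ref{thm:upper}, and all those of Theorem \ref{thm:merton}(ii), uniformly in $n$. For some $\alpha_l>0$ and all large $n$,
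\begin{equation}\label{eq:lower}
|\nabla S^l(0,0)|\ge2\alpha_l\,n^{l/2}.
\end{equation}
Consequently, for some $s_l>0$ and all large $n$, at $(t,x)=(0,0)$,
\begin{align}
\Big|\nabla S-\sum\nolimits_{j=0}^{l-1}\eps^j\nabla S^j\Big|&\ge\alpha_l(\eps\sqrt n)^l\qquad\text{if }\eps\sqrt n\le s_l,\label{eq:sharp}\\
\Big|\nabla S-\sum\nolimits_{j=0}^{l}\eps^j\nabla S^j\Big|&\ge\alpha_l(\eps\sqrt n)^l\qquad\text{if }\eps\sqrt n\ge1/s_l.\label{eq:diverge}
\end{align}
\end{theorem}

Inequality \eqref{eq:sharp} shows that \eqref{eq:upper} is sharp at every positive order. For $l=2$ and $\eps\sqrt n=s_2$, it says that the error of the first order approximation, divided by $\sqrt n$, is at least a constant times $\eps$. By \eqref{eq:diverge}, at any fixed $\eps$ the error per asset at order $l\geq2$ grows at least like $n^{(l-1)/2}$.

\medskip
\begin{proof}
\emph{Step 1. The model.} Let $n=m+2$, $\sigma^i=1$, and $v=(1,m^{-1/2},\ldots,m^{-1/2})^\tT\in\bR^{m+1}$. Put
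\begin{equation*}
\rho=\begin{pmatrix}\id+vv^\tT&v\\v^\tT&1\end{pmatrix},\qquad\text{so that}\qquad\rho^{-1}=\begin{pmatrix}\id&-v\\-v^\tT&3\end{pmatrix}.
\end{equation*}
This is a market with one common factor, which is traded as the last asset. Take $\theta_n=0$. For the other assets take two fixed trigonometric polynomials, with
\begin{equation*}
\theta_1(x)=x+x^l+O(x^{l+1}),\qquad\theta_a(x)=x+x^2+O(x^3)\quad(2\le a\le m+1).
\end{equation*}
Conditions (M1), (M2) and the analytic bounds hold uniformly, and $H$ does not depend on $\eps$. For small $T$, (A3) also holds at $\eps=0$. Indeed, the cutoff is inactive along the characteristics, as in the proof of Theorem \ref{thm:merton}(ii). The shooting maps are diffeomorphisms with bounded inverse Jacobians, by the proof of Proposition \ref{prop:char}. The method of characteristics therefore gives a smooth $S^0$ with bounded derivatives.

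The function $S$ does not depend on $x_n$, and we drop this coordinate. What remains is \eqref{eq:hjb} with $\cC=\id+vv^\tT$ and
\begin{equation*}
2\nabla_xH=\theta'(x)\odot(p-\theta(x)),\qquad2\nabla_pH=\theta(x)+\cC p.
\end{equation*}
Replacing $p_a$ by $\chi(p_a)$ in the first expression, we obtain a map with a single layer,
\begin{equation*}
f_{1,a}=\big(\tfrac12\theta_a'(x)(\chi(p)-\theta_a(x)),\ \tfrac12\theta_a(x),\ p\big).
\end{equation*}
It satisfies (A1)--(A3) for small $T$. We apply Theorem \ref{thm:main} to it, at order one.

\smallskip\noindent
\emph{Step 2. The scaling limit.} The classical characteristic from $x_0=0$ vanishes identically. Along it $J_{xp}=J_{px}=-J_{xx}=\id/2$ and $J_{pp}=\cC/2$. Hence $R(t)$ and $\mathrm{Cov}\,\xi^1(t)$ are functions of the matrix $\cC$. They differ by bounded multiples of $vv^\tT$ from $r(t)\id$ and $\tau(t)\id$, where
\begin{equation*}
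\dot r-\tfrac12+r+\tfrac12r^2=0,\quad r(T)=0,\qquad\dot\tau=(1+r)\tau+1,\quad\tau(0)=0.
\end{equation*}
For $a\ge2$, the quadratic part of $f_{1,a}$ at the origin is $(xp-\frac32x^2,\frac12x^2,0)$. The corresponding block of $c^{(1)}$ is thus $\frac\eps2((2r-3)\tau,\tau,0)+O(\eps/m)$. The first block is $O(\eps)$.

Put $\eps=s/\sqrt m$, and set $x_a=u/\sqrt m$ and $p_a=q/\sqrt m$ for $a\ge2$. We are led to the system
\begin{equation}\label{eq:limit}
\begin{aligned}
2\dot x_1&=\theta_1(x_1)+2p_1+q,&\qquad2\dot p_1&=\theta_1'(x_1)(\theta_1(x_1)-p_1),\\
2\dot u&=u+p_1+2q+s\tau,&2\dot q&=u-q+s(3-2r)\tau,
\end{aligned}
\end{equation}
with $x_1(0)=u(0)=0$ and $p_1(T)=q(T)=0$. In this proof, $p_1$ denotes the first coordinate of $p$. For small $T$, the implicit function theorem gives a solution which is smooth in $s$ near $0$ and vanishes at $s=0$. Write $\Psi(s)=p_1(0)$.

This solution satisfies \eqref{eq:char} with $c=c^{(1)}$, up to an error $O(1/m)$ in each coordinate $a\ge2$, and $O(m^{-1/2})$ in the first. The Euclidean error is $O(m^{-1/2})$, and so is $\sqrt n\,\eps^2$. Proposition \ref{prop:char} and Theorem \ref{thm:main} imply that, for each small $s>0$,
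\begin{equation}\label{eq:conv}
\partial_1S(0,0)\to\Psi(s)\qquad\text{as }m\to\infty,\ \eps=s/\sqrt m.
\end{equation}

\smallskip\noindent
\emph{Step 3. The Taylor coefficients of $\Psi$.} Let $\bar x,\bar p,\bar u,\bar q$ be the coefficients of $s$ in $x_1,p_1,u,q$. As $T\to0$ we have $\tau=t+O(T^2)$ and $r=O(T)$, so all four coefficients are $O(T^2)$. Substituting this into \eqref{eq:limit}, we find successively
\begin{equation*}
\bar q=-\tfrac34(T^2-t^2)+O(T^3),\qquad\bar x=-\tfrac18(3T^2t-t^3)+O(T^4),\qquad\bar p=O(T^4).
\end{equation*}
The nonlinearity in \eqref{eq:limit} starts at degree $l$, so the coefficients of $s^2,\ldots,s^{l-1}$ vanish. The coefficient of $s^l$ solves the linearized system with source $\frac12\bar x^l$ in the equation for $\dot x_1$, and source $\frac12((l+1)\bar x^l-l\bar x^{l-1}\bar p)$ in the equation for $\dot p_1$. The sources are $O(T^{3l})$, and so the solution is $O(T^{3l+1})$. Integrating the equation for $\dot p_1$, we obtain
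\begin{equation*}
\frac{\Psi^{(l)}(0)}{l!}=-\frac{l+1}2\int_0^T\bar x^l\,dt+O(T^{3l+2}).
\end{equation*}
The integral equals a nonzero constant times $T^{3l+1}(1+O(T))$. We fix $T$ so small that $\Psi^{(l)}(0)\ne0$.

\smallskip\noindent
\emph{Step 4. Conclusion.} We have $\nabla S^0(0,0)=0$, and by Theorem \ref{thm:upper} the numbers $m^{-j/2}\partial_1S^j(0,0)$, $1\le j\le l$, are bounded. Let $(\psi_1,\ldots,\psi_l)$ be any limit point. By \eqref{eq:upper} and \eqref{eq:conv}, $|\Psi(s)-\sum_j\psi_js^j|\le C_ls^{l+1}$ for small $s>0$. Hence $\psi_l=\Psi^{(l)}(0)/l!$, which proves \eqref{eq:lower}. Inequality \eqref{eq:sharp} follows from \eqref{eq:lower} and \eqref{eq:upper}. For \eqref{eq:diverge}, note that $|\nabla S-\nabla S^0|\le C_0\eps\sqrt n$ by Theorem \ref{thm:main} at order zero, and that $|\eps^j\nabla S^j|\le C_j(\eps\sqrt n)^j$ for $j\geq1$. The term with $j=l$ therefore dominates when $\eps\sqrt n$ is large.
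\end{proof}

\section{\label{sec:num}Computing the renormalized characteristics}

At order one, the construction of Section \ref{sec:ren} reduces to the following steps.
\begin{itemize}
\item[]\emph{Step 1.} Solve \eqref{eq:char} with $c=0$, for instance by the shooting method of \cite{CHL14}.
\item[]\emph{Step 2.} Along this solution, integrate \eqref{eq:riccati} backward. Then integrate forward the equation for $\Sigma=\mathrm{Cov}\,\xi^1$,
\begin{equation*}
\dot\Sigma=(J_{px}+J_{pp}R)\Sigma+\Sigma(J_{px}+J_{pp}R)^\tT+\cC,\qquad\Sigma(0)=0.
\end{equation*}
\item[]\emph{Step 3.} Each $\eta_j^1$ is a known linear function of $\xi^1$. Set
\begin{equation*}
c_{j,a}=\frac\eps2\,\eE\,\nabla^2f_{j,a}(y_{j,a})[\eta_{j,a}^1,\eta_{j,a}^1].
\end{equation*}
\item[]\emph{Step 4.} Solve \eqref{eq:char} with this counterterm, and return $p(0)$.
\end{itemize}
Steps 2 and 3 take $O(n^3)$ operations per time step. Linearizing Step 4 in $c$ reproduces $\nabla S^0+\eps\nabla S^1$. By Theorems \ref{thm:main} and \ref{thm:lower}, keeping it nonlinear improves the worst case error per asset from order $\eps$ to order $\eps^2$.

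At a fixed higher order, Appendix \ref{sec:diag} expresses the counterterms as finite sums of iterated time integrals of graph sums. The size of the graphs depends only on $l$ and $K$, so each integrand can be evaluated at a cost polynomial in $n$. The degree of this polynomial grows with $l$. Thus \eqref{eq:mainexp} is a statement about accuracy, and not a bound on the running time. We do not analyze the time discretization, and we do not claim convergence as $l\to\infty$ at fixed $\eps$.

\appendix

\section{\label{sec:diag}Norms built from irreducible diagrams}

Here we prove Proposition \ref{prop:norms}. Graphs are finite and connected, and may have loops and multiple edges. Each edge $e$ has endpoints $e^-,e^+$ and carries an $n\times n$ matrix $G_e$. A \emph{bridge} is an edge whose removal disconnects the graph. A \emph{labeling} is a map $i$ from the vertices to $\{1,\ldots,n\}$.

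We use the following result of Mingo and Speicher \cite[Theorem 11 and Lemma 15 of the arXiv version]{MS12}. \emph{If a graph has no bridges and $v\ne v'$ are two of its vertices, then the matrix}
\begin{equation}\label{eq:ms}
\mathcal T_{aa'}=\sum_{i:\ i(v)=a,\ i(v')=a'}\ \prod_eG_e\big(i(e^-),i(e^+)\big)
\end{equation}
\emph{satisfies $\|\mathcal T\|\le\prod_e\|G_e\|$.}

A \emph{diagram} is a graph with $\|G_e\|\le1$ for all edges, together with a root $o$, a marked vertex $o'$ carrying a vector $\delta\in\bR^n$, and a finite set of \emph{legs}. We allow $o=o'$. A leg $\lambda$ is attached to a vertex $v_\lambda$ and carries an $\bR^n$-valued Wiener integral $g_\lambda$ with $\mathrm{Cov}\,g_\lambda\le\id$. The value of the diagram is the random vector
\begin{equation*}
D_a=\sum_{i:\ i(o)=a}\delta_{i(o')}\prod_eG_e\big(i(e^-),i(e^+)\big)\ :\!\prod_\lambda g_\lambda\big(i(v_\lambda)\big)\!:\,,
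\end{equation*}
where the colons denote the Wick product \cite[Chapters 3 and 4]{J97}. We call a diagram \emph{irreducible} if every bridge separates at least one leg from the root. An irreducible diagram without legs has no bridges.

Expand $u^r=\sum_kh_{r,k}\mathrm{He}_k(u)$ in the monic Hermite polynomials. Then $h_{r,k}\ge0$, and $h_{r,0}=(r-1)!!$ for even $r$. We define $\|A\|_{r,q}$ to be the infimum of the numbers $a$ for which there is a representation
\begin{equation}\label{eq:rep}
A=\sum\nolimits_k\int D\,d\mu_k(D).
\end{equation}
Here $\mu_k$ is a positive measure of mass at most $a\,h_{r,k}$ on irreducible diagrams with $k$ legs and $|\delta|_q\le1$, and only finitely many graphs occur. Homogeneity and subadditivity are clear. In Section \ref{sec:est}, all representations are produced by the explicit operations below. They depend measurably on the time variables and involve finitely many graphs at each order, so they can be integrated over time, and their masses add.

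\medskip
\begin{proof}[Proof of Proposition \ref{prop:norms}]
For (N1), use a single vertex with one leg and $\delta=(1,\ldots,1)$.

For (N2), note that a mark with $|\delta|_\infty\le1$ can be replaced by a loop carrying $\mathrm{diag}(\delta)$. Multiplication by $w$ adds a loop at the root. Alternatively, after the old mark has been turned into a loop, it adds a new mark at the root. This gives the two inequalities involving $w$.

To multiply two diagrams entrywise, turn the mark of the second into a loop and identify the roots. By Wick's formula, the product is the sum over all partial matchings of the legs of the first diagram with the legs of the second. A matched pair is replaced by an edge carrying its cross-covariance matrix, which has norm at most $1$.

Each resulting diagram is irreducible. Indeed, a new edge is not a bridge, since the graph is connected without it. A bridge of the new graph is therefore a bridge of one of the factors, where it separates some leg from the root. If this leg had been matched, it would provide a path to the root through the other factor, avoiding the bridge. This is impossible, so the leg survives, and it is still separated from the root.

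If the factors have $k$ and $k'$ legs, there are $j!\binom kj\binom{k'}j$ matchings with $j$ pairs. These numbers are the coefficients in
\begin{equation*}
\mathrm{He}_k\mathrm{He}_{k'}=\sum\nolimits_jj!\binom kj\binom{k'}j\mathrm{He}_{k+k'-2j}.
\end{equation*}
Since $u^ru^{r'}=u^{r+r'}$, masses bounded by $a\,h_{r,k}$ and $a'h_{r',k}$ produce masses bounded by $aa'h_{r+r',k}$. This proves (N2).

For (N3), the conditional expectation of a Wick product is the Wick product of the conditional expectations, and $\mathrm{Cov}\,\eE_tg_\lambda\le\mathrm{Cov}\,g_\lambda$. This gives the first inequality. Subtracting the mean deletes exactly the term $k=0$ of \eqref{eq:rep}. Multiplication by $G/\|G\|$ attaches a new root to the old one by an edge. This edge is a bridge, but it separates all the legs from the new root, and at least one leg is present. Irreducibility is thus preserved.

For (N4), only diagrams without legs contribute, and it is enough to show that they satisfy $|D|_q\le1$. Attaching a new vertex to an old one by two parallel identity edges forces the two labels to agree, and creates no bridge. For $q=2$, attach such a vertex $v'$ to $o'$ and take $v=o$ in \eqref{eq:ms}. Then $D=\mathcal T\delta$, and $|D|_2\le1$. For $q=\infty$, turn the mark into a loop, attach $v'$ to $o$, and take $v=o$. Then $\mathcal T=\mathrm{diag}(D)$, and $|D|_\infty\le1$.
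\end{proof}

\section{\label{sec:stab}Stability of the characteristic equations}

\begin{proof}[Proof of Proposition \ref{prop:char}]
The map $N^c$ is globally Lipschitz, so the equations can be integrated backward from any terminal point $(x_T,0)$. The variational equation has coefficients in $\cJ$. Its solution with $\pi(T)=0$ satisfies $\pi=R\xi$ and $\xi(t)=V(t,T)\xi(T)$. The Jacobian of the shooting map $x_T\mapsto x(0)$ is therefore $V(0,T)$, whose inverse has norm at most $C$. By Hadamard's global inverse function theorem, the shooting map is a diffeomorphism of $\bR^n$. This proves existence and uniqueness.

Let $z$ be the solution and $z'$ an approximate solution. Applying the mean value theorem in integral form to each layer, we get $N^c(z)-N^c(z')=J(z-z')$, with a continuous path $J$ in $\cJ$. Thus $z-z'$ solves \eqref{eq:lin} with $\vartheta=0$ and $|g|\le\delta$, and \eqref{eq:linsol} gives $|z-z'|\le C\delta$. The last assertion follows, since each layer is $C$-Lipschitz in $(z,c)$.
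\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ver}]
We first show that $\|\nabla^2S\|\le C$. It suffices to do this at $(0,x_0)$, as the same argument applies at any initial time. Let $X$ be the diffusion starting at $x_0$, with drift $N_p(X,\nabla S)$ and noise $\sqrt\eps\,b\,dB$. Put $\Gamma=\nabla^2S(t,X)$ and $J=\nabla^2H(X,\nabla S)$. By (A3), $J$ is a symmetric element of $\cJ$, and $J_{pp}\ge0$. Differentiating \eqref{eq:hjb} twice and using It\^o's formula, we see that
\begin{equation*}
\Gamma(t)+\int_0^t(J_{xx}+J_{xp}\Gamma+\Gamma J_{px}+\Gamma J_{pp}\Gamma)\,ds
\end{equation*}
is a martingale, and $\Gamma(T)=0$. Fix a unit vector $\xi_0$. If $\dot\xi=J_{px}\xi$ and $\xi(0)=\xi_0$, then
\begin{equation*}
\xi_0^\tT\Gamma(0)\xi_0=\eE\int_0^T\xi^\tT(J_{xx}+\Gamma J_{pp}\Gamma)\xi\,dt\ge-C.
\end{equation*}
For the upper bound, let $\dot\xi=(J_{px}+J_{pp}\Gamma)\xi$ instead, and let $R$ solve \eqref{eq:riccati} along each sample path. The process $R$ is symmetric. It is not adapted, but it is differentiable in time. Differentiating $\xi^\tT R\xi$ pathwise and $\xi^\tT\Gamma\xi$ by It\^o's formula, we obtain
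\begin{equation*}
\xi_0^\tT\big(\eE R(0)-\Gamma(0)\big)\xi_0=\eE\int_0^T\xi^\tT(\Gamma-R)J_{pp}(\Gamma-R)\xi\,dt\ge0.
\end{equation*}
Hence $\Gamma(0)\le K\id$ by (A2). In both computations the stochastic integrands are bounded, by (A3).

Now let $Z'=(\hat X,\nabla S(t,\hat X))$. It\^o's formula, \eqref{eq:approx}, and the gradient of \eqref{eq:hjb} give
\begin{equation*}
\nabla S(t,\hat X(t))=\eE_t\int_t^T\Big(N_x(Z')-\nabla^2S\,[N(\hat Z)-N(Z')+e]_p\Big)ds.
\end{equation*}
Subtracting this from the equation for $\hat P$, we find that $\Delta(t)=\|\hat P(t)-\nabla S(t,\hat X(t))\|_{L^2}$ satisfies
\begin{equation*}
\Delta(t)\le C\int_t^T\big(\Delta(s)+\|e(s)\|_{L^2}\big)\,ds.
\end{equation*}
Gronwall's inequality completes the proof.
\end{proof}

\end{document}
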